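# A Short Proof of Local Stability for Global-Position Tracking of 3-D Bipedal Walking via Path Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Gao, Yao, and Lee showed that a fully actuated 3-D biped with impact-invariant virtual constraints tracks a time-varying global position when its error converges fast enough between landings. Their proof combines an impact-timing estimate, a fictitious trajectory, and multiple Lyapunov functions. This paper gives a short proof that uses none of these. In coordinates that straighten the planned step, the error after a landing is bounded directly by the errors before it, whenever the landing occurs. One induction then shows that the tracking, lateral foot-placement, and impact-timing errors decay geometrically in the step number. We make explicit the conditions on which the original argument relies: the planned swing foot clears the ground and leaves and meets it transversally, its lateral placement is controlled, the desired speed has positive upper and lower bounds near landings, and the planned step durations are bounded below. The result is local in both the tracking error and the lateral foot-placement error.

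## 1 Introduction

A walking robot that must reach a given place at a given time has to track a time-varying global position through an infinite sequence of impacts. The controller cannot act during an impact, and the impact times depend on the state. Theorem 1 of Gu, Gao, Yao, and Lee [1] asserts that three impact invariance conditions and sufficiently fast convergence between impacts nevertheless yield local asymptotic tracking. It also asserts that the lateral foot placement and the impact timing converge. This paper gives an elementary proof of all three conclusions.

### 1.1 Related Work on Orbitally Stabilizing Control

Impact invariance comes from the hybrid zero dynamics of Westervelt, Grizzle, and Koditschek [2]. So does the observation that a velocity-linear impact map allows invariance to be checked at one configuration for all speeds. Morris and Grizzle [3, 4] and Ames et al. [5] stabilize periodic gaits by making the decay transverse to an invariant manifold outweigh the expansion at impacts. Veer, Rakesh, and Poulakakis [6, Proposition 1] show that, on the switching surface, the distance to a periodic orbit is comparable to the distance to its landing point. We borrow these ideas, although the cited stability results concern periodic orbits and none is invoked here.

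### 1.2 Related Work on Trajectory Tracking Control

The proof in [1] compares the actual impact with an error-free impact that occurs at a different time. It therefore needs a Lipschitz estimate for the impact time, imported from [7] and expressed through a fictitious trajectory. That estimate feeds into a foot-placement bound, and both feed into an augmented Lyapunov function analyzed by the method of [8]. The multi-domain extension [9] also uses multiple Lyapunov functions.

For general hybrid systems, mismatched impact times have been handled by sensitivity analysis [10] and by tailored distance functions [11]. Offsetting expanding jumps by a dwell time is standard for impulsive systems [12].

### 1.3 Contributions

The contributions concern the proof. The controller and the invariance conditions are those of [1].

i) We bound the effect of a landing by comparing it with the planned landing *configuration*, traversed at the current desired speed. The impact-timing error then drops out of the stability argument.

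ii) We prove the theorem by one induction, using only the inverse and implicit function theorems and the decay of a Hurwitz matrix exponential. The proof also shows that every landing occurs and that none is premature.

iii) We obtain geometric decay in the step number, under a convergence condition that suitable gains always meet.

The printed theorem in [1] leaves several conditions of its proof unstated. We state them as (C1)–(C3), and we also require a small initial lateral foot-placement error. Remarks 1 and 3 explain how each enters [1].

Sections 2–4 set up the model, the controller, and the coordinates. Section 5 states two propositions and the main theorem, and Sections 6 and 7 discuss the argument and conclude. The appendix contains the complete proofs.

## 2 Problem Formulation

This section recalls the setting of [1] and lists the standing conditions.

### 2.1 Full-Order Robot Model

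The robot has configuration $\mathbf q\in\mathbb R^n$ and is fully actuated. During a step, its stance foot rests at $(x_{st},y_{st},0)$ and its base has horizontal position
$$x_b=x_{st}+\bar x_b(\mathbf q),\qquad y_b=y_{st}+\bar y_b(\mathbf q).$$
With $z_{sw}(\mathbf q)$ the swing-foot height, a landing occurs on the switching surface
$$S=\{z_{sw}=0,\ \dot z_{sw}<0\}$$
and resets the state by
$$\mathbf q^+=\boldsymbol\Delta_q(\mathbf q^-),\qquad \dot{\mathbf q}^+=\boldsymbol\Delta_{\dot q}(\mathbf q^-)\,\dot{\mathbf q}^-.$$
The functions $z_{sw}$, $\boldsymbol\Delta_q$, and $\boldsymbol\Delta_{\dot q}$ are $C^1$. At a landing, the swing foot becomes the stance foot and the base position does not jump.

### 2.2 Tracking Errors

Let $\theta=\bar x_b(\mathbf q)$ be the phase variable and $s_d(t)$ the desired global position. The output is
$$\mathbf h=\begin{bmatrix}x_b-s_d(t)\\ y_b-y_d(\theta)\\ \boldsymbol\phi_c-\boldsymbol\phi_d(\theta)\end{bmatrix}\in\mathbb R^n,$$
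and all functions in it are $C^2$. Its last $n-1$ entries are the virtual-constraint errors. The entries of $\boldsymbol\phi_c$ depend on $\mathbf q$ alone, except for the world-frame lateral swing-foot position $y_{sw}=y_{st}+\bar y_{sw}(\mathbf q)$. We denote the row of $\mathbf h$ containing it by $h_j=y_{sw}-\phi_y(\theta)$. Put
$$\mathbf x=(\mathbf h,\dot{\mathbf h}),\qquad \mathbf J_h=\partial\mathbf h/\partial\mathbf q,\qquad e_y=y_{st}-y_{std},$$
where $y_{std}$ is the planned lateral position of the stance foot. As in [1], the notation suppresses the alternation of left and right steps. Planned data refer to the step at hand, and constants are chosen to serve for both legs.

Set $T_0=0$. The $k$th step runs from $T_{k-1}$ to the next landing time $T_k$. The desired impact timing $\tau_k$ is the time at which this step would end if $\mathbf x$ vanished after $T_{k-1}$, with the same stance foot.

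### 2.3 Standing Conditions

Let $\mathbf q^*$ be the planned landing configuration and $\mathbf q_0=\boldsymbol\Delta_q(\mathbf q^*)$. Write $\theta^*$ and $\theta_0$ for their phases, and $\ell=\theta^*-\theta_0>0$ for the step length. The planned base positions at the step boundaries are
$$s_k=x_{st}(0)+\theta_0+k\ell,\qquad k\ge0.$$
The robot starts within its first step, so $s_0\le s_d(0)<s_1$.

**(C1) Planned step.** For $y_{st}=y_{std}$, the virtual constraints hold along a $C^1$ curve $\boldsymbol\gamma(\theta)$ from $\mathbf q_0$ to $\mathbf q^*$, parameterized by the phase, on which $\mathbf J_h$ is invertible. The height $z_d(\theta)=z_{sw}(\boldsymbol\gamma(\theta))$ vanishes at both ends, is positive in between, and satisfies $z_d'(\theta_0)>0>z_d'(\theta^*)$.

**(C2) Foot placement.** For $y_{st}$ near $y_{std}$, a landing near $\mathbf q^*$ with $\mathbf h=\mathbf 0$ puts the swing foot at its planned lateral position.

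**(C3) Pace.** There are $r\in(0,\ell/2)$ and $v_1,v_2>0$ such that $v_1\le\dot s_d\le v_2$ whenever $s_d$ is within $r$ of some $s_k$. Each $s_k$ with $k\ge1$ is reached, at a necessarily unique time $t_k$, and
$$\Delta\tau:=\inf_{k\ge1}\,(t_{k+1}-t_k)>0.$$

**Remark 1. (Role of these conditions in [1])** Invertibility of $\mathbf J_h$ is assumed in Section 3 of [1], and $z_d'(\theta^*)\neq0$ is the nondegeneracy assumption of its Section 4.3. If the planned foot grazed the ground, or left it with zero vertical velocity, an arbitrarily small error could trigger a landing there, and Proposition 3 of [1] would fail.

Control of $y_{sw}$ is the hypothesis of Proposition 4 of [1], and (C2) is the identity $\phi_{sw,y}(\theta^*)=y_{std}$ in its proof. When $z_{sw}$ is also a control variable, as in the design of [1], the error-free landing phase does not depend on $y_{st}$. In that case (C2) only says that the plan hits its own foothold.

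Condition (C3) supplies the uniformity in $k$ that [1] assumes for its constants $L_{T_x}$, $L_{\theta_t}$, and $\alpha_x$. It holds whenever $\dot s_d$ stays between two positive constants, as it does for both trajectories tested in [1]. It also permits pauses and reversals in mid-step.

## 3 Continuous-Phase Control

This section records the only property of the controller that the proof uses.

Wherever $\mathbf J_h$ is invertible, the input-output linearizing PD law of [1] gives
$$\dot{\mathbf x}=\mathbf A\mathbf x,\qquad \mathbf A=\begin{bmatrix}\mathbf 0&\mathbf I\\-\mathbf K_P&-\mathbf K_D\end{bmatrix} \tag{1}$$
between landings. We take $\mathbf A$ Hurwitz and define
$$\kappa=\sup_{t\ge0}\|e^{\mathbf At}\|\in[1,\infty),\qquad \rho=\sup_{t\ge\Delta\tau}\|e^{\mathbf At}\|.$$
Convergence is "sufficiently fast" when $\rho$, the contraction factor over one step, is sufficiently small. Remark 2 relates this to the formulation in [1].

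## 4 Impact Invariance in Path Coordinates

This section restates the invariance conditions in coordinates that straighten the planned step.

### 4.1 Impact Invariance Conditions

Let $\boldsymbol\nu=\boldsymbol\Delta_{\dot q}(\mathbf q^*)\boldsymbol\gamma'(\theta^*)$ be the post-impact velocity when the planned step ends at unit forward speed. In the form in which the appendix of [1] uses them, the conditions are as follows.

**(A1)** The virtual-constraint errors vanish at $\mathbf q_0$ when $y_{st}=y_{std}$.

**(A2)** Their time derivatives vanish at the state $(\mathbf q_0,\boldsymbol\nu)$.

**(A3)** $\frac{\partial\bar x_b}{\partial\mathbf q}(\mathbf q_0)\,\boldsymbol\nu=1$.

### 4.2 Path Coordinates

Define $\mathbf p(\mathbf q)\in\mathbb R^n$ by listing $\theta$ first, followed by the virtual-constraint errors evaluated at $y_{st}=y_{std}$. With $\mathbf a=(1,0,\dots,0)^T$, we have
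$$\partial\mathbf p/\partial\mathbf q=\mathbf J_h,\qquad \mathbf p(\boldsymbol\gamma(\theta))=\theta\mathbf a.$$
Thus $\mathbf p$ is injective on the compact planned curve and is a local diffeomorphism at each of its points. It is therefore a diffeomorphism on a neighborhood of the curve. (Otherwise, pairs of distinct points with equal images would accumulate at a single point of the curve.) The initial configuration is taken in this chart, which is what allows $\mathbf x$ to serve as the state. We write the swing-foot height as $z(\mathbf p)$ and extend $z_d(\theta)=z(\theta\mathbf a)$ slightly beyond $[\theta_0,\theta^*]$.

During the $k$th step, put
$$x_{std}=x_{st}(0)+(k-1)\ell,\qquad e_x=x_{st}-x_{std},\qquad \sigma(t)=s_d(t)-x_{std}.$$
The planned phase $\sigma$ equals $\theta_0$ when $s_d=s_{k-1}$ and $\theta^*$ when $s_d=s_k$. The foot errors $e_x$ and $e_y$ are constant within a step, and $e_x=0$ in the first step.

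Let $\mathbf b$ have ones in the rows of $y_b$ and $y_{sw}$ and zeros elsewhere. The definition of $\mathbf h$ then reads
$$\mathbf p=(\sigma-e_x)\,\mathbf a-e_y\mathbf b+\mathbf h,\qquad \dot{\mathbf p}=\dot s_d\,\mathbf a+\dot{\mathbf h}. \tag{2}$$
Near $\theta^*\mathbf a$, the reset takes the form $\mathbf p^+=\mathbf R(\mathbf p^-)$, $\dot{\mathbf p}^+=\mathbf D(\mathbf p^-)\dot{\mathbf p}^-$, where $\mathbf R$ and $\mathbf D$ are $C^1$. Since $\mathbf J_h(\mathbf q^*)\boldsymbol\gamma'(\theta^*)=\mathbf a$, conditions (A1)–(A3) say
$$\mathbf R(\theta^*\mathbf a)=\theta_0\mathbf a,\qquad \mathbf D(\theta^*\mathbf a)\,\mathbf a=\mathbf a. \tag{3}$$

## 5 Stability Analysis

This section states the results. Conditions (A1)–(A3) and (C1)–(C3) are assumed throughout.

### 5.1 Occurrence and Effect of a Landing

For $0<\varepsilon\le r$ and $k\ge1$, define the landing window
$$I_k=\{t\ge0:\ |s_d(t)-s_k|\le\varepsilon\}.$$
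By (C3), $s_d$ crosses each level within $r$ of an $s_k$ only upward, and hence at most once. So the $I_k$ are disjoint compact intervals, visited in order, and
$$|t-t_k|\le\varepsilon/v_1\qquad\text{for } t\in I_k. \tag{4}$$

**Proposition 1. (Occurrence of a landing)** *Let $\mathbf A$ be Hurwitz. For every sufficiently small $\varepsilon>0$ there is $\delta>0$, independent of $k$, with the following property. Suppose that $k=1$ or $T_{k-1}\in I_{k-1}$, and that $\|\mathbf x\|,|e_x|,|e_y|\le\delta$ at the start of step $k$. Then $T_k$ and $\tau_k$ exist and lie in $I_k$.*

**Proposition 2. (Effect of a landing)** *There are $L\ge1$ and $r_0\in(0,r]$, independent of $k$ and of the gains, with the following property. Suppose that $\varepsilon\le r_0$, that $T_k,\tau_k\in I_k$, and that $\|\mathbf x^-\|,|e_x^-|,|e_y^-|\le r_0$ at $T_k$. Then*
$$|e_y^+|+|T_k-\tau_k|\le L\|\mathbf x^-\|, \tag{5}$$
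$$\|\mathbf x^+\|+|e_x^+-e_x^-|\le L\big(\|\mathbf x^-\|+|e_y^-|\big). \tag{6}$$

**Rationale of proofs.** Proposition 1 is a sign check on the swing-foot height and its derivative. For Proposition 2, ground contact determines the phase from the other coordinates. A landing with small errors is therefore close to $\theta^*\mathbf a$ regardless of its time, and Eq. (3) applies at every speed. ∎

### 5.2 Main Theorem

**Theorem 1. (Closed-loop stability conditions)** *Assume (A1)–(A3) and (C1)–(C3). There is $\rho_0>0$, independent of the gains, such that the following holds whenever $\mathbf A$ is Hurwitz and $\rho<\rho_0$. There are $d,C>0$ such that every solution with*
$$w_0:=\|\mathbf x(0^+)\|+|e_y(0^+)|\le d$$
*exists for all $t\ge0$, has landing times $T_k\to\infty$, and satisfies*
$$\|\mathbf x(t)\|+|y_{st}-y_{std}|+|T_k-\tau_k|\le C\,2^{-k}w_0 \tag{7}$$
*throughout the $k$th step, for every $k\ge1$.*

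*In particular, $(\mathbf x,e_y)=(\mathbf 0,0)$ is locally asymptotically stable. Thus $\mathbf x(t)\to\mathbf 0$ as $t\to\infty$, while $T_k-\tau_k\to0$ and $y_{st}-y_{std}\to0$ as $k\to\infty$.*

**Rationale of proof.** By Eq. (5), the new lateral foot error is bounded by the pre-impact tracking error alone. Every contribution to the tracking error therefore passes through a contracting continuous phase before it returns. The proof gives $\rho_0=1/(6L^2)$. ∎

**Remark 2. (Meaning and attainability of fast convergence)** In [1], a function $V$ with $c_1\|\mathbf x\|^2\le V\le c_2\|\mathbf x\|^2$ and $\dot V\le-c_3\|\mathbf x\|^2$ is used. The proof there requires
$$\sqrt{c_2/c_1}\;e^{-c_3t/(2c_2)}$$
to be small when $t$ is a step duration. This expression bounds $\|e^{\mathbf At}\|$ and decreases in $t$, so that requirement makes $\rho$ small.

The ratio $c_3/c_2$ itself cannot be made large. For a solution of Eq. (1) with $\dot{\mathbf h}(0)=\mathbf 0$,
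$$c_2\|\mathbf h(0)\|^2\ge c_3\int_0^\infty\|\mathbf x\|^2dt\ge-2c_3\int_0^\infty\mathbf h^T\dot{\mathbf h}\,dt=c_3\|\mathbf h(0)\|^2,$$
so $c_3/c_2\le1$ for all gains.

In contrast, the usual high-gain scaling [3, 5] makes $\rho$ arbitrarily small. Take $\mathbf K_P=\omega^2\mathbf K_1$ and $\mathbf K_D=\omega\mathbf K_2$, where $\mathbf K_1,\mathbf K_2$ are fixed positive diagonal matrices, and let $\mathbf A_1$ be the Hurwitz matrix obtained at $\omega=1$. Then $\mathbf A$ is conjugate to $\omega\mathbf A_1$ by $\operatorname{diag}(\mathbf I,\omega\mathbf I)$. Hence $\|e^{\mathbf At}\|\le\omega\|e^{\omega\mathbf A_1t}\|$ for $\omega\ge1$, and $\rho\to0$ as $\omega\to\infty$.

**Remark 3. (Initial foot placement)** The statement in [1] displays a ball in $\mathbf x$ only. However, its Lyapunov function depends on $(\mathbf x,e_y)$ and its Lipschitz estimates in $y_{st}$ are local, so we read "locally" as referring to this pair. The hypotheses do not support stability in $\mathbf x$ alone. A landing with $\mathbf x^-=\mathbf 0$ and $e_y^-\ne0$ has $\mathbf p^-\ne\theta^*\mathbf a$ and gives
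$$\dot{\mathbf h}^+=\dot s_d\,\big(\mathbf D(\mathbf p^-)\mathbf a-\mathbf a\big),$$
which (A1)–(A3) do not force to vanish.

## 6 Discussions

Remark 1 of [1] notes that the invariance conditions do not involve $s_d$, and uses this to decouple motion planning. The same fact shortens the stability proof. Because Eq. (3) holds at every time, there is no reason to transport the state from $T_k$ to $\tau_k$. This removes the fictitious trajectory, the time-to-impact map, and all Lipschitz estimates of the reset in time. The timing bound in Eq. (5) is a by-product that the induction never uses. The constant $L$ is visibly independent of the gains, so choosing the gains after $L$ involves no circularity.

The radius $d$ may depend on the gains. Like the theorem in [1], the result ignores torque limits and foot slip, and its statement does not fix a numerical gain threshold for a particular robot.

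## 7 Conclusions

Under the standing conditions (C1)–(C3), impact invariance and sufficient contraction over one step give local asymptotic global-position tracking, together with convergence of the lateral foot placement and impact timing. In path coordinates, the proof consists of a sign check, one Lipschitz estimate at the landing, and an induction.

## Appendix: Proofs of the Propositions and the Theorem

### A.1 Proof of Proposition 1

Take $\varepsilon\le r$ so small that $s_d(0)<s_1-\varepsilon$, that the chart contains $\theta\mathbf a$ for $\theta\in[\theta_0-\varepsilon,\theta^*+\varepsilon]$, and that $z_d'$ is positive within $\varepsilon$ of $\theta_0$ and negative within $\varepsilon$ of $\theta^*$.

From $T_{k-1}$ to the end of $I_k$, the planned phase $\sigma$ stays in $[\theta_0-\varepsilon,\theta^*+\varepsilon]$. Solve Eq. (1) over this whole period, so that $\|\mathbf x\|\le\kappa\delta$, and define $\mathbf p$ by Eq. (2). As $\delta\to0$, uniformly in $t$ and $k$,
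$$\mathbf p=\sigma\mathbf a+o(1),\qquad z=z_d(\sigma)+o(1),\qquad \dot z=\dot s_d\,\big(z_d'(\sigma)+o(1)\big)+o(1).$$
For small $\delta$, this curve stays in the chart, so it is the closed-loop motion until it first meets $S$. By (C1), (C3), and compactness, for small $\delta$ we also have:

- $\dot z>0$ when $|\sigma-\theta_0|\le\varepsilon$;
- $z>0$ when $\theta_0+\varepsilon\le\sigma\le\theta^*-\varepsilon$;
- $\dot z<0$ when $|\sigma-\theta^*|\le\varepsilon$, and $z<0$ when $\sigma=\theta^*+\varepsilon$.

So no landing occurs before $I_k$, and on $I_k$ the height decreases through zero with $\dot z<0$. Hence $T_k\in I_k$. The case $\mathbf x\equiv\mathbf 0$ gives $\tau_k\in I_k$. ∎

### A.2 Proof of Proposition 2

Since $z_d'(\theta^*)\ne0$, the implicit function theorem describes the set $z=0$ near $\theta^*\mathbf a$ as a graph $p_1=g(\mathbf p)$. Here $g$ is $C^1$ and does not depend on $p_1$, and $g(\mathbf 0)=\theta^*$. Fix a closed ball about $\theta^*\mathbf a$ on which this description holds and on which $g$, $\phi_y\circ g$, $\mathbf R$, and $\mathbf D$ are Lipschitz. Choose $r_0\le r$ so small that (C2) applies and that, by Eq. (2), both the actual and the error-free landing lie in this ball. The constants in $O(\cdot)$ below depend only on this choice and on $v_1,v_2$.

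**Foot placement and timing.** By Eq. (2), the phases of the two landings are
$$\theta^-=g(\mathbf h^--e_y^-\mathbf b),\qquad \hat\theta=g(-e_y^-\mathbf b),$$
so $\theta^--\hat\theta=O(\|\mathbf x^-\|)$. By (C2), the next planned lateral foothold is $\phi_y(\hat\theta)$. This fact and the first row of Eq. (2) give
$$e_y^+=h_j^-+\phi_y(\theta^-)-\phi_y(\hat\theta),\qquad s_d(T_k)-s_d(\tau_k)=\theta^--\hat\theta-h_1^-.$$
Both right-hand sides are $O(\|\mathbf x^-\|)$. Since $\dot s_d\ge v_1$ on the interval $I_k$, Eq. (5) follows.

**Tracking error.** Put $w=\|\mathbf x^-\|+|e_y^-|$. We have $\theta^-=\theta^*+O(w)$, and the other entries of $\mathbf p^-$ are $O(w)$ by Eq. (2). Thus $\mathbf p^-=\theta^*\mathbf a+O(w)$. Equation (3) and $0<\dot s_d\le v_2$ now give
$$\mathbf p^+=\theta_0\mathbf a+O(w),\qquad \dot{\mathbf h}^+=\dot s_d\big(\mathbf D(\mathbf p^-)\mathbf a-\mathbf a\big)+\mathbf D(\mathbf p^-)\dot{\mathbf h}^-=O(w).$$
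The entry $h_1=x_b-s_d$ does not jump. The other entries of $\mathbf h^+$ are those of $\mathbf p^++e_y^+\mathbf b$, which are $O(w)$. Finally, $x_b=x_{st}+\theta$ does not jump, so
$$e_x^+-e_x^-=\theta^--\theta^+-\ell=O(w).$$
This proves Eq. (6). ∎

### A.3 Proof of Theorem 1

Take $L$ and $r_0$ from Proposition 2, set $\rho_0=1/(6L^2)$, and suppose that $\rho<\rho_0$. By continuity of $e^{\mathbf At}$, we can choose $\varepsilon\le r_0$, small enough for Proposition 1, such that
$$\|e^{\mathbf At}\|\le\rho_0\qquad\text{for all } t\ge\Delta\tau-2\varepsilon/v_1>0. \tag{8}$$
Take $\delta\le r_0$ from Proposition 1, and put
$$d=\frac{\delta}{6L^2\kappa},\qquad \mu_k=2^{1-k}\kappa w_0.$$
Then $w_0\le d$ gives $6L^2\mu_1\le\delta$.

**Induction.** We claim that $T_k,\tau_k\in I_k$ and that, just before the $k$th landing,
$$\|\mathbf x\|\le\mu_k,\qquad |e_y|\le2L\mu_k,\qquad |e_x|\le6L^2(\mu_1-\mu_k). \tag{9}$$
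For $k=1$, this follows from Proposition 1, the definition of $\kappa$, and $e_x=0$.

Assume the claim for $k$. All three bounds in Eq. (9) are at most $\delta\le r_0$, so Proposition 2 gives
$$|e_y^+|\le L\mu_k=2L\mu_{k+1},\qquad \|\mathbf x^+\|+|e_x^+-e_x^-|\le3L^2\mu_k.$$
In particular, $|e_x^+|\le6L^2(\mu_1-\mu_{k+1})$. All three post-impact errors are thus at most $\delta$, and Proposition 1 gives $T_{k+1},\tau_{k+1}\in I_{k+1}$. By Eq. (4), we have $T_{k+1}-T_k\ge\Delta\tau-2\varepsilon/v_1$. Equation (8) then yields
$$\|\mathbf x(T_{k+1}^-)\|\le\rho_0\cdot3L^2\mu_k=\mu_{k+1}.$$
The foot errors do not change within the step, so the claim holds for $k+1$.

**Convergence.** Every step after the first lasts at least $\Delta\tau-2\varepsilon/v_1>0$, so $T_k\to\infty$. Step $k$ starts with $\|\mathbf x\|\le6L^2\mu_k$, so $\|\mathbf x(t)\|\le6L^2\kappa\mu_k$ throughout it. Moreover, $|e_y|\le2L\mu_k$ by Eq. (9), and $|T_k-\tau_k|\le L\mu_k$ by Eq. (5). Adding these bounds gives Eq. (7) with $C=18L^2\kappa^2$, which implies stability and all three limits. ∎
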